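# Prediction bounds for total variation regularized least squares: uniformity in the order and the exact constant

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove a sharp oracle inequality for least squares with an $\ell_1$-penalty on the $N$th order differences, with constants that do not depend on $N$. For $N\ge3$ and $s$ jumps at comparable distances of at least $N$, the best possible remainder has order $(s+Ns^{1-1/(2N)})/n$, uniformly in $N$ and $s$. For equidistant jumps and $N\ge4$, it lies asymptotically between $2s/n$ and $(2+C\log N/N)s/n$. On a class of splines, the risk for large $N$ is asymptotically equal to that of the best estimator that knows the active set. The main tool is a Gaussian small ball probability, which replaces the union bound in the method of interpolating vectors.

## 1 Introduction

Total variation (TV) regularization goes back to Rudin et al. [1992]. Its higher order version is due to Steidl et al. [2006] and is known as trend filtering (Kim et al. [2009], Tibshirani [2014]). One observes $Y=f^0+\epsilon\in\mathbb R^n$, with $\epsilon$ standard Gaussian, and computes

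$$\hat f:=\arg\min_{f\in\mathbb R^n}\Big\{\|Y-f\|_2^2/n+2\lambda\|Df\|_1\Big\},$$

where $D$ takes differences of order $N$ and $1\le N<n$.

Our starting point is Theorem 3.1 of van de Geer and Ortelli [2019], a sharp oracle inequality for $\hat f$. For $s$ jumps at distance $d$, its remainder has order

$$\frac{N(s+1)}n+C_N\frac{(s+1)\log d\,\log n}{n},\tag{1}$$

with an unspecified constant $C_N$. The published version, Ortelli and van de Geer [2021], takes the signs of the jumps into account and is proved for $N\le4$. Guntuboyina et al. [2020] obtain $C_N(s+1)\log(en/(s+1))/n$ for the constrained estimator, and for the penalized one when $N=1$. For $N\ge2$ their penalized bound has an additional term of order $(s+1)^{2N}/n$.

These results do not tell how the risk depends on $N$, or what its leading constant is. We address both questions.

* We prove an oracle inequality with absolute constants for every order, active set and tuning parameter (Theorem 3.1).
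* For $N\ge3$ and $d\ge N$, we replace (1) by $(s+Ns^{1-1/(2N)})/n$ and give a matching lower bound (Theorem 3.2).
* For equidistant jumps and $s,d\to\infty$, we show that the constant in front of $s/n$ is at least $2$ and at most $2+C\log N/N$ (Theorems 3.3 and 3.4).

Several ingredients are borrowed. Interpolating vectors and mock variables come from van de Geer and Ortelli [2019], who build on Dalalyan et al. [2017]. Interpolating signs with band-limited kernels is an idea of Candès and Fernandez-Granda [2014]. Oymak and Hassibi [2016] expressed the worst case risk as a distance to a subdifferential, and Guntuboyina et al. [2020] applied this to trend filtering. That a Gaussian vector lies close to any convex set of not too small measure is used in discrepancy theory, see Rothvoss [2017].

### 1.1 Organization of the paper

Section 2 expresses the risk in terms of interpolating vectors, and Section 3 states the results. Section 4 contains the small ball argument. Section 5 bounds the effective sparsity. Section 6 proves Theorems 3.1 and 3.2, and Section 7 proves Theorems 3.3 and 3.4. Section 8 concludes. Three standard lemmas are proved in Section 9.

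### 1.2 Some notation

The letters $c,C$ denote positive absolute constants, which may change from line to line. Only $C_N$ may depend on $N$. Throughout, $\mu:=n\lambda$ and $\operatorname{sinc}y:=\sin y/y$.

For a sequence $g$ on $\mathbb Z$, let $(\tau g)_j:=g_{j-1}$ and $\Delta:=1-\tau$. The $\ell_2$-norm over a set $J$ is $\|g\|_{2,J}$. Products of sequences are entry-wise. We have $(Df)_j=(\Delta^Nf)_j$ for $j\in\mathcal D:=\{N+1,\dots,n\}$. A vector $q\in\mathbb R^{\mathcal D}$ is always extended by zero to $\mathbb Z$. Then $(D'q)_i=(-1)^N(\Delta^Nq)_{i+N}$, so

$$\|D'q\|_2=\|\Delta^Nq\|_2 .$$

For $S=\{t_1<\dots<t_s\}\subset\mathcal D$ we put $t_0:=N$, $t_{s+1}:=n+1$ and $d_k:=t_k-t_{k-1}$. The distance of $S$ to the boundary is $b:=\min(d_1,d_{s+1})$. The rows of $D$ outside $S$ form $D_{-S}$.

## 2 The risk via interpolating vectors

**Definition 2.1** For $z\in\{\pm1\}^S$, the set of interpolating vectors is

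$$Q(z):=\{q\in\mathbb R^{\mathcal D}:\ q_S=z,\ \|q\|_\infty\le1\}.$$

We define

$$G(z):=\min_{q\in Q(z)}\|D'q\|_2,\qquad R(z,\lambda):=\mathbb E\min_{q\in Q(z)}\|\epsilon-\mu D'q\|_2^2 .$$

The number $nG^2(z)$ is the dual form of the noiseless effective sparsity. We say that $f$ *conforms* to $z$ if $z_j(Df)_j\ge0$ for all $j\in S$. Given $S$, every $f$ conforms to some $z$. Let $\mathcal F(z)$ be the set of conforming $f$ with $D_{-S}f=0$.

**Lemma 2.1**

(a) For all $f^0$ and $v>0$, with probability at least $1-\exp[-v]$, every $f$ conforming to $z$ satisfies

$$\|\hat f-f^0\|_2^2/n\le\|f-f^0\|_2^2/n+\bigg(\sqrt{\frac{R(z,\lambda)}n}+\sqrt{\frac{2v}n}\bigg)^2+4\lambda\|D_{-S}f\|_1 .\tag{2}$$

(b) $R(z,\lambda)=\sup_{f^0\in\mathcal F(z)}\mathbb E\|\hat f-f^0\|_2^2$.

(c) $\inf_{\tilde f}\sup_{f^0\in\mathcal F(z)}\mathbb E\|\tilde f-f^0\|_2^2=N+s$, where the infimum is over all estimators.

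This lemma is essentially known, and part (b) is a case of the theorem of Oymak and Hassibi [2016]. By (a), every upper bound for $R(z,\lambda)$ gives a sharp oracle inequality. By (b), every lower bound applies to the actual risk of $\hat f$.

## 3 TV regularization of differences of any order

Let $\rho_j$ be the distance from $j$ to the $(\lfloor N/3\rfloor+1)$th nearest point of $S$, with $\rho_j=\infty$ if there is no such point. We measure the clustering of $S$ by

$$\Lambda(S):=\sum_{j\in\mathcal D}\min(1,N/\rho_j).$$

**Theorem 3.1** Let $N$, $S$, $z$ and $\lambda>0$ be arbitrary. Define $h$ by $n\lambda=h^{N-1/2}$, and let

$$\Phi:=N+s+\frac n{\max(h,1)}+h^{2N-1}G^2(z).$$

Then

$$c\,\Phi\le R(z,\lambda)\le C\big(\Phi+\Lambda(S)\big).$$

In particular, (2) holds with $C(\Phi+\Lambda(S))$ in place of $R(z,\lambda)$.

The next lemma makes the bound explicit. We put $z_{t_0}=z_{t_{s+1}}:=0$.

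**Lemma 3.1** Let $s\ge1$.

(a) One has $\Lambda(S)\le9s\log(en/s)$ and

$$G^2(z)\le2N\sum_{k:\ z_{t_k}\ne z_{t_{k-1}}}(2N/d_k)^{2N-1}.$$

(b) If $d_2,\dots,d_s\ge d$ for some $d\in\mathbb N$, then

$$G^2(z)\le s(C/d)^{2N-1}+(CN/b)^{2N-1}.$$

If in addition $N\ge3$, then $\Lambda(S)\le10n/d$.

(c) If $b\ge N$, then $G^2(z)\ge(cN/b)^{2N-1}$.

For fixed $N$, Theorem 3.1 contains the bounds of van de Geer and Ortelli [2019] and Ortelli and van de Geer [2021] up to constants. Indeed, their condition on $\lambda$ gives $\max_kd_k\le C_Nh$. One then applies Lemma 3.1(a) to $G(z)$, and uses $\rho_j\ge\operatorname{dist}(j,S)$ to get $\Lambda(S)\le CN\sum_k(1+\log d_k)$.

Since our constants are absolute, we can also determine the joint dependence on $N$ and $s$.

**Theorem 3.2** Let $N\ge3$ and $s\ge1$. Suppose that $N\le d\le d_k\le\kappa d$ for some $d\in\mathbb N$ and all $k=1,\dots,s+1$. Then for every $z$,

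$$\frac c\kappa\Big(s+Ns^{1-\frac1{2N}}\Big)\le\inf_{\lambda>0}R(z,\lambda)\le C\kappa\Big(s+Ns^{1-\frac1{2N}}\Big).$$

The upper bound holds at a value of $\lambda$ depending only on $n,N,s,d$.

So the order is $s$ precisely when $s^{1/(2N)}$ is at least of order $N$. The term $N(s+1)$ in (1) is unavoidable once $N\ge\log s$.

We now turn to the leading constant. We allow a jump to be shared between two neighbouring indices, which is the discrete form of a knot between two design points.

**Theorem 3.3** Let $N\ge4$, $d\ge3$ and $t$ be integers. Suppose that $S\neq\emptyset$ is contained in the union of the pairs $\{t+kd,\,t+kd+1\}$, $k\in\mathbb Z$, that $z$ does not change sign within a pair, and that $b\ge d/2$. Take

$$\lambda=\frac1{nN}\Big(2\sin\frac\pi d\Big)^{\frac12-N}.\tag{3}$$

Then

$$R(z,\lambda)\le\Big(2+\frac{C\log N}N\Big)\frac nd+(CN)^{2N}\,\mathbb 1\{b<N^2d\}.$$

**Corollary 3.1** In Theorem 3.3, let $S$ consist of all pairs contained in $[N+N^2d,\ n+1-N^2d]$. If $N\to\infty$ and $n/(N^2d)\to\infty$, then, uniformly in $t$ and $z$,

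$$\frac{\sup_{f^0\in\mathcal F(z)}\mathbb E\|\hat f-f^0\|_2^2}{\inf_{\tilde f}\sup_{f^0\in\mathcal F(z)}\mathbb E\|\tilde f-f^0\|_2^2}\longrightarrow1 .$$

This follows from Lemma 2.1, since $s\ge2n/d-CN^2$. The estimators in the denominator may use $S$ and $z$, whereas (3) uses neither $t$ nor $z$.

For single equidistant jumps, the constant 2 is exact as well.

**Theorem 3.4** Let $N\ge4$, $s\ge1$ and $d_1=\dots=d_{s+1}=d\ge3$. Then for every $z$,

$$\Big(1-\frac{C_N}{\sqrt d}\Big)(N+2s)\le\inf_{\lambda>0}R(z,\lambda)\le\Big(2+\frac{C\log N}N\Big)s+(CN)^{2N}.$$

Thus, as $s,d\to\infty$, all limit points of $\inf_\lambda R(z,\lambda)/s$ lie in $[2,\,2+C\log N/N]$. The last term has the right form: for large $N$, Theorem 3.2 with $s=\lceil(cN)^{2N}\rceil$ and $c$ small shows that it must be at least $(cN)^{2N}$.

Here is the reasoning in words. An interpolating vector has an extremum at each jump. This fixes its value there and nearly fixes its slope, which costs two degrees of freedom. For $N\ge3$, the noise that remains vanishes quadratically at the jump, so a smooth interpolating vector leaves enough room for it. In the interior such a vector needs only frequencies of order $1/d$, whatever the value of $N$. At the boundary it must vanish $N$ times and needs frequencies of order $N/d$. This produces the second term in Theorem 3.2.

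## 4 Replacing the union bound by a small ball probability

Let $H$ be a linear subspace of $\mathbb R^{\mathcal D}$, and let $\Pi$ be the orthogonal projection onto $D'H$. The orthogonal complement of $D'H$ plays the role of the space of active and mock variables. Since $D'$ is injective, $D'W=\Pi\epsilon$ defines a centered Gaussian vector $W\in H$. For every linear functional $\ell$,

$$\operatorname{var}\ell(W)=\sup\{\ell(w)^2:\ w\in H,\ \|D'w\|_2\le1\}.\tag{4}$$

**Theorem 4.1** Let $q\in Q(z)$ and $p:=\mathbb P\big(|W_j|\le\mu(1-|q_j|)\ \forall j\in\mathcal D\big)$. Then

$$R(z,\lambda)\le n-\dim H+2\log(1/p)+\mu^2\|D'q\|_2^2 .$$

**Proof of Theorem 4.1.** Assume $p>0$. The set

$$\mathcal K:=\{D'w:\ w\in H,\ |w_j|\le\mu(1-|q_j|)\ \forall j\}$$

is closed, convex and symmetric, and $\mu D'q+\mathcal K\subset\mu D'Q(z)$. Let $\epsilon^*$ be $\epsilon$ minus its projection onto $\mathcal K$. This is an odd function of $\epsilon$, so it has mean zero. Hence

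$$R(z,\lambda)\le\mathbb E\|\epsilon^*-\mu D'q\|_2^2=n-\dim H+\mathbb E\operatorname{dist}^2(\Pi\epsilon,\mathcal K)+\mu^2\|D'q\|_2^2 .$$

By Talagrand [1996], the squared quadratic Wasserstein distance from a probability measure to the standard Gaussian measure is at most twice its relative entropy with respect to that measure. Apply this on $D'H$ to the Gaussian measure conditioned on $\mathcal K$, which has relative entropy $\log(1/p)$. We get $\mathbb E\operatorname{dist}^2(\Pi\epsilon,\mathcal K)\le2\log(1/p)$. $\square$

The gain is that $p$ may be exponentially small in $n-\dim H$. We bound $p$ with the Gaussian correlation inequality (Royen [2014]): under a centered Gaussian law, the probability of a finite intersection of closed symmetric convex sets is at least the product of their probabilities. Each factor is handled by the following lemma.

**Lemma 4.1** Let $(X_j)$ be a centered Gaussian vector indexed by an integer interval of diameter at most $L$, with $\mathbb E(X_i-X_j)^2\le\beta^2|i-j|$. Then for $y>0$,

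$$\mathbb P\big(\max_jX_j-\min_jX_j>\beta\sqrt L\,(2+y)\big)\le\exp[-y^2/2].$$

## 5 Bounds for the effective sparsity

### 5.1 Moving averages

We will often use Leibniz' rule

$$\Delta^k(fg)_j=\sum_{l=0}^k\binom kl(\Delta^lf)_j(\Delta^{k-l}g)_{j-l}.$$

For $m\in\mathbb N$, let $B_m:=m^{-1}\sum_{i=0}^{m-1}\tau^i$. Then

$$\Delta B_m=(1-\tau^m)/m,\qquad1-B_m=mT_m\Delta,\tag{5}$$

where $T_m:=m^{-2}\sum_{i=1}^{m-1}(1+\dots+\tau^{i-1})$ has non-negative coefficients with sum at most one.

**Lemma 5.1** Let $J$ be an integer interval, and let $J^+$ be $J$ extended by $Nm$ points to the left. For $\|g\|_\infty\le1$ and $0\le k\le N$,

$$\|\Delta^kg\|_{2,J}\le4^N\big(m^{-k}|J|^{1/2}+m^{N-k}\|\Delta^Ng\|_{2,J^+}\big).$$

**Proof of Lemma 5.1.** Write

$$\Delta^kg=\sum_{l=0}^N\binom Nlg^{(l)},\qquad g^{(l)}:=\Delta^kB_m^l(1-B_m)^{N-l}g.$$

For $l\ge k$, (5) gives $\|g^{(l)}\|_\infty\le2^Nm^{-k}$. For $l<k$ it gives

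$$g^{(l)}=m^{N-k}\,T_m^{N-k}B_m^l(1-B_m)^{k-l}\Delta^Ng .$$

The operator $T_m^{N-k}B_m^l(1-B_m)^{k-l}$ is a polynomial in $\tau$ of degree at most $Nm$, whose coefficients have $\ell_1$-norm at most $2^N$. So $\|g^{(l)}\|_{2,J}\le2^Nm^{N-k}\|\Delta^Ng\|_{2,J^+}$. Now sum over $l$. $\square$

### 5.2 Cutting off at the boundary

The smoothed step $\sigma_m:=B_m^N\mathbb 1\{\cdot\ge1\}$ has values in $[0,1]$. It is $0$ for $j\le0$ and $1$ for $j>N(m-1)$. By (5), $\|\Delta^k\sigma_m\|_\infty\le2^{k-1}m^{-k}$ for $1\le k\le N$.

For $s\geq1$ and $m\le\lceil b/N\rceil$, put

$$\chi_m(j):=\sigma_m(j-N)+\sigma_m(n+1-j)-1 .$$

This sequence has values in $[0,1]$, vanishes outside $\mathcal D$ and equals one on $[t_1,t_s]$. Moreover, $\|\Delta^k\chi_m\|_\infty\le(2/m)^k$ for $k\le N$.

We say that a continuous function $g$ on $\mathbb R$ with $g(y)=O(y^{-2})$ has *bandwidth* $\omega$ if its Fourier transform vanishes outside $[-\omega,\omega]$. By Bernstein's inequality and Parseval's identity, its restriction to $\mathbb Z$ satisfies

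$$\|\Delta^kg\|_\infty\le\omega^k\sup_{\mathbb R}|g|,\qquad\|\Delta^kg\|_2\le\Big(2\sin\frac{\min(\omega,\pi)}2\Big)^k\|g\|_2 .\tag{6}$$

**Lemma 5.2** Let $g$ have bandwidth $36/d$, with $\sup_{\mathbb R}|g|\le3$. For $m\le\min(d,\lceil b/N\rceil)$,

$$\|\Delta^N(\chi_mg)\|_2^2\le\|\Delta^Ng\|_2^2+(C/m)^{2N-1}.$$

**Proof of Lemma 5.2.** For all but at most $2Nm$ indices $j$, the sequence $\chi_m$ is identically $0$ or identically $1$ on $[j-N,j]$. At the exceptional indices, Leibniz' rule and (6) give $|\Delta^N(\chi_mg)_j|\le3(38/m)^N$. $\square$

### 5.3 Proof of Lemma 3.1

*Bounds for $\Lambda(S)$.* Each $j$ with $\rho_j\le a$ has more than $N/3$ points of $S$ within distance $a$. By double counting, there are at most $3(2a+1)s/N$ such $j$. Taking $a=N/y$ gives

$$\Lambda(S)\le\int_0^1\min(n,9s/y)\,dy\le9s\log(en/s).$$

Under the assumptions of (b) with $N\ge3$, we have $\rho_j\ge\lfloor N/3\rfloor d/2\ge Nd/10$. Hence $\Lambda(S)\le10n/d$.

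*Part (a).* With $m_k:=\lceil d_k/N\rceil$, the vector

$$q:=\sum_{k=1}^{s+1}(z_{t_k}-z_{t_{k-1}})\,\sigma_{m_k}(\cdot-t_{k-1})$$

belongs to $Q(z)$. The sequence $\Delta^N\sigma_m=m^{-N}(1-\tau^m)^{N-1}\mathbb 1_{[1,m]}$ has norm at most $2^{N-1}m^{1/2-N}$. The $k$th term of $\Delta^Nq$ is supported in $[t_{k-1}+1,\,t_k+N-1]$, and no point lies in more than $N$ of these intervals. The Cauchy–Schwarz inequality gives the bound.

*Part (b).* Let $g_0(y):=\sum_k\alpha_k\operatorname{sinc}^2(6(y-t_k)/d)$. For every real $y$, the kernels other than one with $t_k$ nearest to $y$ sum to at most

$$2\sum_{i\ge1}\big(6(i-\tfrac12)\big)^{-2}=\pi^2/36<1/3 .$$

By diagonal dominance, the equations $g_0(t_k)=z_{t_k}$ have a solution with $\|\alpha\|_\infty\le3/2$. For this solution $|g_0|\le2$ on $\mathbb R$.

The polynomial $(3y-y^3)/2$ maps $[-2,2]$ into $[-1,1]$ and fixes $\pm1$. So $g:=(3g_0-g_0^3)/2$ interpolates $z$, is bounded by one and has bandwidth $36/d$. Also $\|g\|_2^2\le\frac32\|g_0\|_1\le Csd$. Take $q=\chi_mg$ with $m=\min(d,\lceil b/N\rceil)$, and apply Lemma 5.2 and (6).

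*Part (c).* By symmetry assume $b=d_1$. For $q\in Q(z)$, repeated summation gives

$$\pm1=q_{t_1}=\sum_{i=0}^{b-1}\binom{i+N-1}{N-1}(\Delta^Nq)_{t_1-i}.$$

The binomial coefficients are at most $(2b)^{N-1}/(N-1)!\le(2eb/N)^{N-1}$. Hence

$$1\le b(2eb/N)^{2N-2}G^2(z)\le(Cb/N)^{2N-1}G^2(z).\qquad\square$$

## 6 Proof of Theorems 3.1 and 3.2

Several estimates below lose a factor $C^N$. We recover these losses by using $K$ times as many mock variables, which gains a factor $K^{1-N/3}$. We fix $K:=(7680e)^3$. An absolute constant $\theta\in(0,1]$ will be chosen in Subsection 6.4.

### 6.1 A covering

We use a covering of Whitney type. For $j\in\mathcal D$, let $r_j:=\min(\theta Nh,\ \rho_j,\ n-N)$. This function of $j$ is 1-Lipschitz, and

$$M:=\sum_{j\in\mathcal D}\min(1,N/r_j)\le\frac n{\theta\max(h,1)}+\Lambda(S)+N.\tag{7}$$

Let $\mathcal J:=\{j\in\mathcal D:r_j\ge KN\}$, so that $|\mathcal D\setminus\mathcal J|\le KM$. Write $I(x,a):=\{j\in\mathbb Z:|j-x|\le ar_x\}$. Choose a maximal set $\mathcal X\subset\mathcal J$ for which the intervals $I(x,1/100)$, $x\in\mathcal X$, are disjoint. It has three properties.

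1. *The intervals $I(x,1/40)$ cover $\mathcal J$.* For $j\in\mathcal J$, maximality gives $x\in\mathcal X$ with $100|j-x|\le r_x+r_j\le2r_x+|j-x|$.
2. *$N|\mathcal X|\le200M$.* The set $I(x,1/100)\cap\mathcal D$ has at least $r_x/100$ points, and $N\le r_j\le2r_x$ on it.
3. *No point lies in more than $C$ of the intervals $I(x,1/2)$, where $C$ does not depend on $\theta$.* If two of them meet, their radii differ by a factor of at most 3, by the Lipschitz property. The claim then follows from the disjointness of the $I(x,1/100)$.

### 6.2 Mock variables

Going from left to right, cover $S$ by disjoint pairs $\{a,a+1\}$ with $a\in\mathcal A\subset S$. For $x\in\mathcal X$, let $\delta_x:=\lfloor r_x/(KN)\rfloor\ge1$. Let $\mathcal T$ be the union of these pairs, the set $\mathcal D\setminus\mathcal J$ and the grids $I(x,1/4)\cap\delta_x\mathbb Z$, $x\in\mathcal X$. Each grid has at most $KN+1$ points.

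Let $H$ be the space of vectors in $\mathbb R^{\mathcal D}$ that vanish on $\mathcal T$. Then

$$n-\dim H\le N+2s+CM.\tag{8}$$

### 6.3 An envelope for the noise

We need a classical fact about divided differences.

**Lemma 6.1** For integers $y_0<\dots<y_k$, the number $k!\,g[y_0,\dots,y_k]$ is a convex combination of the $(\Delta^kg)_i$ with $y_0+k\le i\le y_k$.

Fix $x\in\mathcal X$ and write $r=r_x$. Since $r\le\rho_x$, the set $\mathcal A_x:=\mathcal A\cap I(x,1/2)$ has $\nu\le\lfloor N/3\rfloor$ elements. Thus

$$l:=N-1-2\nu\ge\max(0,\,N/3-1).$$

Define

$$P_x(y):=\prod_{a\in\mathcal A_x}\frac{(y-a)(y-a-1)}{r^2},\qquad Z_x:=\max_{i\in I(x,1)}|(\Delta^{N-1}W)_i| .$$

The polynomial $P_x$ is non-negative on $\mathbb Z$.

Let $j\in I(x,1/40)\setminus\mathcal T$. The interval $(j,\,j+N\delta_x]$ contains $N$ grid points, all within distance $r/K$ of $j$. Choose $l$ of them that differ from the $2\nu$ roots of $P_x$. Together with these roots they give $N-1$ distinct zeros $y_1,\dots,y_{N-1}$ of $W$. Newton's formula reads $W_j=W[y_1,\dots,y_{N-1},j]\prod_i(j-y_i)$, so Lemma 6.1 yields

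$$|W_j|\le P_x(j)\,K^{1-N/3}\frac{r^{N-1}}{(N-1)!}\,Z_x .$$

This also holds for $j\in I(x,1/40)\cap\mathcal T$, where $W_j=0$.

The vector $W$ has at least $N$ zeros in $I(x,1/4)$. By Lemma 6.1, a convex combination of the values of $\Delta^{N-1}W$ on $I(x,1)$ is therefore zero, and $Z_x$ is at most their range. By (4) and the Cauchy–Schwarz inequality, Lemma 4.1 applies to $\Delta^{N-1}W$ with $\beta=1$. Taking $L=2r$ and $y=2$ gives $\mathbb P(Z_x\le6\sqrt r)\ge1/2$.

Now use $1/(N-1)!\le e^NN^{1/2-N}$ and the Gaussian correlation inequality. With probability at least $2^{-|\mathcal X|}$,

$$|W_j|\le a_xP_x(j)\quad\text{for all }x\in\mathcal X,\ j\in I(x,1/40),\tag{9}$$

where $a_x:=6K\cdot7680^{-N}(r_x/N)^{N-1/2}$.

### 6.4 Making room for the noise

For $x\in\mathcal X$ and $r=r_x$, let $m:=\lfloor r/(40N)\rfloor\ge r/(80N)$. Put

$$\phi_x:=B_m^N\mathbb 1_{I(x,1/20)},\qquad u_x:=a_x\phi_xP_x .$$

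The sequence $\phi_x\ge0$ equals one on $I(x,1/40)$, vanishes outside $I(x,1/10)$ and satisfies $\|\Delta^k\phi_x\|_\infty\le(2/m)^k$ for $k\le N$. Every point of $S\cap I(x,1/10)$ is a root of $P_x$. Hence $u_x\ge0$, and $u_x=0$ on $S$.

The polynomial $P_x$ has at most $N$ linear factors. Each has slope $1/r$ and is bounded by 2 on $[x-r,x+r]$. So $|\Delta^kP_x|\le2^N(N/r)^k\le2^Nm^{-k}$ on $I(x,1/2)$, and Leibniz' rule gives

$$\|\Delta^ku_x\|_\infty\le a_x6^Nm^{-k},\qquad0\le k\le N.$$

Let $g\in Q(z)$ attain $G(z)$. The sequence $\Delta^N(gu_x)$ is supported in $J:=I(x,1/8)$. By Leibniz' rule and Lemma 5.1,

$$\|\Delta^N(gu_x)\|_2\le a_x48^N\big(m^{-N}\sqrt r+\|\Delta^Ng\|_{2,I(x,1/2)}\big).$$

We have $m^{-N}\sqrt r\le160^N(r/N)^{1/2-N}$ and $(r/N)^{N-1/2}\le\sqrt\theta\,\mu$. Since $48\cdot160=7680$, it follows that

$$\|\Delta^N(gu_x)\|_2\le6K\big(1+\mu\|\Delta^Ng\|_{2,I(x,1/2)}\big),\qquad u_x\le6K\sqrt\theta\,\mu .$$

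Let $u:=\sum_{x\in\mathcal X}u_x$. By property 3 we can fix $\theta$ such that $u\le\mu$. The same property gives

$$\|\Delta^N(gu)\|_2^2\le C\big(|\mathcal X|+\mu^2G^2(z)\big).\tag{10}$$

### 6.5 Finalizing the proof of Theorem 3.1

*Upper bound.* The vector $q:=(1-u/\mu)g$ lies in $Q(z)$, and $\mu(1-|q|)\ge u$. The vector $W$ vanishes outside $\mathcal J$, so (9) and property 1 imply $|W|\le u$. Hence $p\ge2^{-|\mathcal X|}$ in Theorem 4.1. With (8), (10) and property 2, we obtain

$$R(z,\lambda)\le C\big(N+s+M+\mu^2G^2(z)\big).$$

Now apply (7).

*Lower bound.* The convex set $\mu D'Q(z)$ lies in an affine space of dimension $n-N-s$, so $R(z,\lambda)\ge N+s$. Jensen's inequality gives $R(z,\lambda)\ge\mu^2G^2(z)$.

For the remaining term, let $\omega:=1/(32\max(h,1))$. The discrete Fourier modes on $\mathbb Z/n\mathbb Z$ with frequency in $[-\omega,\omega]$ span a real space of dimension $k_0\ge n\omega/(2\pi)$. For $q\in Q(z)$, the vector $D'q$ is, up to sign and shift, the cyclic $N$th difference of $q$. Its projection onto this space therefore has squared norm at most $\omega^{2N}n$. Moreover,

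$$\mu^2\omega^{2N}n=(h\omega)^{2N-1}n\omega\le n\omega/32\le k_0/4 .$$

Minkowski's inequality gives $\sqrt{R(z,\lambda)}\ge\sqrt{k_0}/2$. Hence $R(z,\lambda)\ge cn/\max(h,1)$. $\square$

### 6.6 Proof of Theorem 3.2

We have $sd\le n\le3\kappa sd$. Write $\Psi:=s+Ns^{1-1/(2N)}$, and take $h=c_1sd/\Psi$ with $c_1$ a small absolute constant. By Lemma 3.1(b), $\Lambda(S)\le30\kappa s$ and

$$h^{2N-1}G^2(z)\le s(s/\Psi)^{2N-1}+(Ns/\Psi)^{2N-1}\le2s .$$

Also $n/h\le C\kappa\Psi$. Theorem 3.1 gives the upper bound.

For the lower bound, let $h_0:=C_1\kappa d\,s^{1/(2N)}/N\ge1$, with $C_1$ a large absolute constant. If $h\le h_0$, then

$$\frac n{\max(h,1)}\ge\frac{Ns^{1-1/(2N)}}{C_1\kappa}.$$

If $h>h_0$, then Lemma 3.1(c) gives

$$h^{2N-1}G^2(z)\ge\big(2s^{1/(2N)}\big)^{2N-1}\ge Ns^{1-1/(2N)} .$$

In both cases $\Phi\ge c\Psi/\kappa$. $\square$

## 7 Proof of Theorems 3.3 and 3.4

In Subsections 7.1–7.3 we shift the indices so that $t=0$. Note that $b\ge d/2$ implies $d\le n$. Put $\gamma:=2\sin(\pi/d)\in[4/d,\,2\pi/d]$, so that $\mu=\gamma^{1/2-N}/N$.

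### 7.1 The interpolating vector

We use a variant of the Fejér kernel that equals one at two neighbouring points. For an integer $L\ge3$, let

$$\Theta_L(y):=\sin\frac{\pi y}L\,\sin\frac{\pi(y-1)}L,\qquad c_L:=\frac L{\pi\sin(\pi/L)}\in\Big[\frac{L^2}{\pi^2},\frac{L^2}{2\pi}\Big],$$

$$F_L(y):=\frac{c_L\Theta_L(y)}{y(y-1)}=\frac{\pi/L}{\sin(\pi/L)}\operatorname{sinc}\frac{\pi y}L\,\operatorname{sinc}\frac{\pi(y-1)}L .$$

The function $F_L$ has bandwidth $2\pi/L$, is non-negative on $\mathbb Z$, and satisfies $F_L(0)=F_L(1)=1$. The partial fraction expansion of the cotangent gives

$$\sum_{k\in\mathbb Z}F_L(y-kL)=c_L\Theta_L(y)\,\frac\pi L\Big(\cot\frac{\pi(y-1)}L-\cot\frac{\pi y}L\Big)=1 .$$

In particular, $F_L\le1$ on $\mathbb Z$ and $\sum_jF_L(j)=L$. For real $y$, the identity $\sum_k\operatorname{sinc}^2(y-k\pi)=1$ and the Cauchy–Schwarz inequality give $\sum_k|F_L(y-kL)|\le\pi/2$.

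Let $\zeta_k$ be the sign of $z$ on the pair $\{kd,kd+1\}$, with $\zeta_k=0$ if the pair misses $S$. Define

$$g(y):=\sum_k\zeta_kF_d(y-kd)F_{Nd}(y-kd).$$

Then $g=z$ on $S$, $|g|\le1$ on $\mathbb Z$, and $\sup_{\mathbb R}|g|\le3$. Also $\|g\|_2^2\le d\lceil n/d\rceil\le2n$. The bandwidth of $g$ is $(1+1/N)2\pi/d\le\pi$. So (6) and the concavity of the sine give

$$\|\Delta^kg\|_2\le(1+1/N)^k\gamma^k\sqrt{2n}.\tag{11}$$

For $j\in\mathbb Z$ we have

$$1-|g_j|\ge\sum_kF_d(j-kd)\big(1-F_{Nd}(j-kd)\big).$$

Keep only the terms with $y:=j-kd>Nd$. For these, $F_{Nd}(y)\le1/2$ and $F_d(y)\ge d^2\Theta_d(j)/(\pi y)^2$. The sum of $y^{-2}$ over them is at least $1/((N+1)d^2)$. Since $N\ge4$, we obtain

$$1-|g_j|\ge\frac{\Theta_d(j)}{25N}.\tag{12}$$

We take $q:=\chi_mg\in Q(z)$, which also satisfies (12). If $b\ge N^2d$, choose $m=Nd$. Then $2/m\le\gamma/N$, and Leibniz' rule with (11) gives

$$\|\Delta^Nq\|_2\le(1+2/N)^N\gamma^N\sqrt{2n}.$$

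Otherwise choose $m=\lceil d/(2N)\rceil$, and use Lemma 5.2, (11) and $\mu^2\le d^{2N-1}$. Since $\mu^2\gamma^{2N}=\gamma/N^2$, in both cases

$$\mu^2\|D'q\|_2^2\le\frac{Cn}{N^2d}+(CN)^{2N}\mathbb 1\{b<N^2d\}.\tag{13}$$

### 7.2 Mock variables in a narrow frequency band

Define $\eta$ by $(1+\eta)^{N-3}=C_0N^3$, where the absolute constant $C_0\ge1$ is chosen below. For $N\ge4$ we have $\eta\le C\log N/N$.

Let $\bar n:=d\lceil n/d\rceil\in[n,2n]$, and regard $w\in\mathbb R^{\mathcal D}$ as a function on $\mathbb Z/\bar n\mathbb Z$. Since $\bar n\ge|\mathcal D|+N$, this does not change $\|\Delta^kw\|_2$ for $k\le N$. Write $w_j=\bar n^{-1/2}\sum_\xi\hat w(\xi)\xi^j$, where $\xi$ runs over the $\bar n$th roots of unity. Let $H$ consist of the $w\in\mathbb R^{\mathcal D}$ such that

$$w=0\ \text{ on }d\mathbb Z\cup(1+d\mathbb Z),\qquad\hat w(\xi)=0\ \text{ whenever }\gamma\le|\xi-1|\le(1+\eta)\gamma .$$

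By convexity, $\arcsin y-\arcsin x\le4(y-x)$ for $0\le x\le\sqrt3/2$ and $x\le y\le1$. As $\gamma\le\sqrt3$, the excluded $\xi$ lie in two conjugate arcs, each of length at most $4\eta\gamma$. They impose at most $16\eta n/d+2$ real constraints. Thus

$$n-\dim H\le N+4+(2+16\eta)\,n/d.\tag{14}$$

**Lemma 7.1** For $w\in H$ we have $\|\Delta^3w\|_2\le\beta\|\Delta^Nw\|_2$, where $\beta:=C\big((1+\eta)\gamma\big)^{3-N}$ and $C$ does not depend on $C_0$.

**Proof of Lemma 7.1.** Group the roots $\xi$ according to the value of $\xi^d$. Each class consists of $d$ equidistant points on the circle. Since $w$ vanishes on $d\mathbb Z$ and on $1+d\mathbb Z$, in each class

$$\sum\hat w(\xi)=\sum\xi\hat w(\xi)=0 .$$

Let $\xi_1,\xi_2$ be adjacent members of the class such that the arc between them contains $1$. Then $|\xi_1-\xi_2|=\gamma$ and $|\xi_i-1|\le\gamma$. Write $\sum'$ for the sum over the other members. These satisfy $|\xi-1|\ge\gamma$, and hence $|\xi-\xi_i|\le2|\xi-1|$. Moreover,

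$$\sum\nolimits'|\xi-1|^{-4}\le2\sum_{i\ge1}(4i/d)^{-4}\le C\gamma^{-4}.$$

The two linear relations give $(\xi_1-\xi_2)\hat w(\xi_1)=-\sum'(\xi-\xi_2)\hat w(\xi)$. By the Cauchy–Schwarz inequality,

$$\gamma^6|\hat w(\xi_1)|^2\le C\sum\nolimits'|\xi-1|^6|\hat w(\xi)|^2,$$

and the same holds for $\xi_2$. Summing over the classes, we get

$$\|\Delta^3w\|_2^2\le C\sum_{|\xi-1|\ge\gamma}|\xi-1|^6|\hat w(\xi)|^2 .$$

Every non-zero term on the right has $|\xi-1|>(1+\eta)\gamma$, and the lemma follows. $\square$

### 7.3 Finalizing the proof of Theorem 3.3

Let $Z_k:=\max_{2\le i\le d+1}|(\Delta^2W)_{kd+i}|$. The vector $W$ vanishes at $kd$, $kd+1$, $kd+d$ and $kd+d+1$. So these $d$ second differences sum to zero, and $Z_k$ is at most their range. By (4) and Lemma 7.1, Lemma 4.1 applies to $\Delta^2W$ with the above $\beta$. Taking $y=N$ gives

$$\mathbb P\big(Z_k\le2N\beta\sqrt d\big)\ge1-1/N .$$

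For $1\le j\le(d+1)/2$, summing twice gives

$$|W_{kd+j}|\le Z_k\,j(j-1)/2\le Z_k\,d^2\Theta_d(j)/2,$$

since $\sin\pi y\ge y$ on $[0,2/3]$. By the symmetry $j\mapsto d+1-j$, the bound $|W_{kd+j}|\le Z_kd^2\Theta_d(j)/2$ holds for all $1\le j\le d$.

Because $\gamma d\le2\pi$, we can fix $C_0$ such that

$$N\beta d^{5/2}=\frac{C(\gamma d)^{5/2}}{C_0N^2}\,\gamma^{1/2-N}\le\frac\mu{25N}.$$

By (12), the event $Z_k\le2N\beta\sqrt d$ then implies $|W|\le\mu(1-|q|)$ on $(kd,\,kd+d]$. At most $3n/d$ of these intervals meet $\mathcal D$. The Gaussian correlation inequality gives $p\ge(1-1/N)^{3n/d}$, so $2\log(1/p)\le12n/(Nd)$.

Insert this bound, (13) and (14) in Theorem 4.1. If $b<N^2d$, the term $N+4$ is absorbed by $(CN)^{2N}$. Otherwise $n/d\ge N^2$, and $N+4\le2n/(Nd)$. $\square$

### 7.4 Proof of Theorem 3.4

The upper bound follows from Theorem 3.3, since $n/d\le s+1+N$.

For the lower bound, let $q\in Q(z)$. For $1\le k\le s$, the sequence $q$ has an extremum at $t_k$, so $(\Delta q)_{t_k}(\Delta q)_{t_k+1}\le0$. Also $(\Delta q)_{t_0}=0$. Therefore

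$$|(\Delta q)_{t_k+1}|\le|(\Delta^2q)_{t_k+1}|,\qquad k=0,\dots,s.\tag{15}$$

On each interval $(t_k,t_{k+1}]$, it follows that $|\Delta q|$ is at most the sum of $|\Delta^2q|$ over that interval. Hence $\|\Delta q\|_2\le d\|\Delta^2q\|_2$. By Parseval's identity, the map $k\mapsto\|\Delta^kq\|_2$ is log-convex. So $\|\Delta^kq\|_2\le d^{N-k}\|\Delta^Nq\|_2$ for $1\le k\le N$.

If $J$ is an interval of $d$ points and $j\in J$, every sequence $g$ satisfies $g_j^2\le2\|g\|_{2,J}^2/d+2d\|\Delta g\|_{2,J}^2$. Applying this to $\Delta^2q$ and using (15), we find

$$\sum_{k=1}^s(\Delta q)_{t_k+1}^2\le4d^{2N-5}\|D'q\|_2^2.\tag{16}$$

Fix a smooth function $\psi$ with $\psi(y)=y$ for $|y|\le1/3$ and $\psi(y)=0$ for $|y|\ge1/2$. Define

$$\tilde q_j:=q_j-d\sum_{k=1}^s(\Delta q)_{t_k+1}\,\psi\Big(\frac{j-t_k}d\Big).$$

Then $\tilde q\in\mathbb R^{\mathcal D}$, and $\tilde q_{t_k}=\tilde q_{t_k+1}=z_{t_k}$ for $k=1,\dots,s$. So $\mu D'\tilde q$ lies in a fixed affine space of dimension $n-N-2s$. By (16),

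$$\|D'(q-\tilde q)\|_2^2\le C_Nd^{3-2N}\sum_{k=1}^s(\Delta q)_{t_k+1}^2\le C_Nd^{-2}\|D'q\|_2^2 .$$

Now let $q$ minimize $\|\epsilon-\mu D'q\|_2$ over $Q(z)$, and write $R=R(z,\lambda)$. We have $\mu\|D'q\|_2\le\|\epsilon\|_2+\|\epsilon-\mu D'q\|_2$. Minkowski's inequality therefore gives

$$\sqrt{N+2s}\le\big(\mathbb E\|\epsilon-\mu D'\tilde q\|_2^2\big)^{1/2}\le\sqrt R+\frac{C_N}d\big(\sqrt n+\sqrt R\big).$$

Since $n\le d(N+2s)$, the lower bound follows for every $\lambda$. $\square$

## 8 Conclusion

With a small ball probability in place of the union bound, interpolating vectors give oracle inequalities whose constants do not depend on the order of the penalty. They determine the joint dependence of the risk on $N$ and $s$. For equidistant jumps they also determine its leading constant in the limit of large $N$.

Some questions remain. The absolute constants have not been optimized, and we do not claim that $\Lambda(S)$ is sharp for clustered jumps. The constant 2 is proved only for jumps on a lattice, and for fixed $N$ we locate the leading constant only within an interval of length $C\log N/N$. As in the earlier work, a good choice of $\lambda$ depends on the spacing of the jumps.

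## 9 Proof of Lemmas 2.1, 4.1 and 6.1

**Proof of Lemma 2.1.** (a) The KKT conditions give

$$\|\hat f-f^0\|_2^2+\|\hat f-f\|_2^2-\|f-f^0\|_2^2\le2\epsilon'(\hat f-f)+2\mu\big(\|Df\|_1-\|D\hat f\|_1\big).$$

For $q\in Q(z)$ and conforming $f$, we have $\|D\hat f\|_1\ge q'D\hat f$ and $\|Df\|_1\le q'Df+2\|D_{-S}f\|_1$. So the right side is at most $2(\epsilon-\mu D'q)'(\hat f-f)+4\mu\|D_{-S}f\|_1$. Consequently,

$$\|\hat f-f^0\|_2^2\le\|f-f^0\|_2^2+\operatorname{dist}^2\big(\epsilon,\mu D'Q(z)\big)+4\mu\|D_{-S}f\|_1 .$$

The distance is a 1-Lipschitz function of $\epsilon$, and Gaussian concentration gives (2).

(b) Taking $f=f^0$ in the last display shows that the supremum is at most $R(z,\lambda)$. Conversely, fix $f\in\mathcal F(z)$ with $(Df)_S=z$, and let $f^0=af$ with $a>0$. Let $q$ minimize $\|\epsilon-\mu D'q\|_2$ over $Q(z)$, and put $g:=\epsilon-\mu D'q$. Optimality of $q$ gives $q_j(Dg)_j=|(Dg)_j|$ for $j\notin S$. For fixed $\epsilon$ and all large $a$, we therefore have $q'D(af+g)=\|D(af+g)\|_1$. So $af+g$ satisfies the KKT conditions, and $\hat f-f^0=g$. Let $a\to\infty$ and apply Fatou's lemma.

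(c) The set $\mathcal F(z)$ is a cone with non-empty interior in a linear space of dimension $N+s$. Projection onto this space has risk $N+s$. The cone contains arbitrarily large cubes, and the minimax risk for a bounded normal mean tends to one per coordinate as the bound grows. $\square$

**Proof of Lemma 4.1.** Compare $X$ with $\beta$ times a Brownian motion on $[0,L]$. The Sudakov–Fernique inequality bounds the expected range of $X$ by $2\beta\sqrt{2L/\pi}\le2\beta\sqrt L$. The range is a maximum of centered Gaussian variables with variance at most $\beta^2L$, so Gaussian concentration gives the result. $\square$

**Proof of Lemma 6.1.** The claim is clear for consecutive nodes. Otherwise, let $y\in(y_0,y_k)$ be an integer that is not a node. Then

$$(y_k-y_0)\,g[y_0,\dots,y_k]=(y_k-y)\,g[y,y_1,\dots,y_k]+(y-y_0)\,g[y_0,\dots,y_{k-1},y].$$

Both node sets on the right have smaller diameter, so the claim follows by induction. $\square$
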